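\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}

\begin{document}
\mainmatter
\title{Strongly Monotone Network Cournot Competition, One Market at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Network Cournot Competition, One Market at a Time}
\institute{}
\maketitle

\begin{abstract}
In Network Cournot Competition, each firm chooses how much to sell in each
market it can reach, and its production cost ties these choices together.
Abolhassani, Bateni, Hajiaghayi, Mahini and Sawant showed that the equilibrium
can be approximated in polynomially many iterations when prices are decreasing
and concave, costs are convex, marginal revenue is monotone, one of the last
two properties is strong, and the derivatives are Lipschitz. Their proof rests
on the convergence theory of interior-point methods.

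We give a short, self-contained proof. Once the costs are replaced by
separable quadratics, each market is cleared by one equation in one unknown.
Repeating this step is a contraction, which yields existence, uniqueness and
the iteration bound together. For fixed constants and a network with $E$
edges, accuracy $\epsilon$ takes $O(\log(E/\epsilon))$ iterations, each with a
nearly linear number of real operations and function evaluations. Prices need
not be concave or twice differentiable. We also show that a further assertion
of the original statement, uniqueness from the condition on costs alone, is
false. Finally, we shorten the proof of the companion theorem on a single
market with integral quantities, a nonincreasing concave price and convex
costs.
\end{abstract}

\section{Introduction}

A producer of gas or electricity typically sells in several regions and meets
different rivals in each. The price in a region falls with the total amount
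delivered there, as in Cournot's model of a single market. The producer's cost,
however, depends on all of its deliveries at once. Abolhassani et
al.~\cite{ABHMS} describe this situation by a bipartite graph of firms and
markets, and call the game \emph{Network Cournot Competition}. Their main
theorem says that its equilibrium can be computed efficiently even for
nonlinear prices, under convexity, monotonicity and smoothness conditions that
we recall in Section~\ref{sec:results}.

In this paper we derive that theorem from one observation. Prices are the
difficult part of the game, but they never link two markets. Costs do link the
markets, but they are smooth convex functions, for which a gradient step is
enough. We therefore take a gradient step on the costs and solve each market
as it stands.

\subsection{Example}\label{sec:example}

Both scenarios below have firms $A,B$ and markets $1,2$. The first illustrates
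the method, and the second shows why it needs a condition on revenue. The
arithmetic is in Appendix~\ref{app:example}.

\begin{description}
\item[Scenario 1] This instance is taken from~\cite{ABHMS}. Firm $A$ serves
both markets, and firm $B$ serves only market $2$. A market with supply $D$ has
price $1-2D$, and each firm pays half the square of its total output. Given
current quantities $x$, replace each cost by its tangent plane at $x$ plus the
squared distance from the firm's current quantities. The markets are now
independent, and we move to their equilibria. Starting from zero, the sales of
$A$ in market $1$, of $A$ in market $2$, and of $B$ are approximately
\[
(0.167,\,0.125,\,0.125),\qquad (0.174,\,0.109,\,0.151),\qquad\dots
\]
They converge to the equilibrium $(0.18,\,0.1,\,0.16)$.

\item[Scenario 2] Both firms serve both markets. The home market of $A$ is
$1$, and that of $B$ is $2$. A firm that sells $u$ away and $v$ at home pays
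\[
c(u,v)=\tfrac12(u^2+v^2)+12(u+3v)^2+1314u,
\]
which is increasing and strongly convex. Both markets have the same smooth,
decreasing, concave price $P$, affine outside $[9,10]$, with
\[
P(9)=1962,\quad P'(9)=-1,\quad P(10)=1960,\quad P'(10)=-10.
\]
It is an equilibrium for both firms to play $(u,v)=(0,9)$. It is also an
equilibrium for both to play $(2,8)$.
\end{description}

\subsection{Related Work}

Abolhassani et al.~\cite{ABHMS} write the equilibrium conditions as a
complementarity problem, and we keep this first step. They then verify a scaled
Lipschitz condition in five lemmas, quote the interior-point theorem of Zhao
and Han~\cite{ZH}, and quote another theorem for existence and uniqueness.
Hajiaghayi and Mahdavi~\cite{HM} solve monotone polynomial instances with
capacities through the ellipsoid-based algorithm of Anagnostides et
al.~\cite{AFSZ}. That heavier tool bounds the bit complexity and needs no
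strong monotonicity; we claim neither. They also prove PPAD-hardness beyond the
monotone range. For costs that depend only on total output, they give an
algorithm built from scalar market problems. Uniqueness for such costs is
studied by Bimpikis et al.~\cite{BEI}.

The shortest earlier route that we know is the projection method for strongly
monotone problems; see~\cite[Section 12.1]{FP} or~\cite[Section 2]{Gordon}.
It is a contraction argument too. Its step size and its rate depend on a
Lipschitz constant for the whole marginal profit function, and no global
constant exists here, even for quadratic prices. Before there is any
contraction, one has to confine the iteration to a bounded region, check that
the equilibrium is preserved, estimate the constant on that region, and tune
the step to it. Our contraction holds on the whole orthant and needs none of
these steps.

The ingredients we use are classical. The iteration is an instance of
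forward--backward splitting~\cite{LM,Passty}, and the inequality in
Lemma~\ref{lem:contract} is the standard one for that method; see Chen and
Rockafellar~\cite{CR}. Reducing one market to an equation in its total supply
goes back to Selten~\cite{Selten} and to Szidarovszky and Yakowitz~\cite{SY}.
The closest idea appears in the report~\cite{GERAD}, whose abstract describes
solving modified single-market games repeatedly within Douglas--Rachford
splitting. Our contribution is to show that an explicit step on the costs,
combined with the scalar equation, proves the theorem of~\cite{ABHMS} directly
and with a better bound.

For a single market with integral quantities, we keep the nested search
of~\cite{ABHMS}. Our existence argument follows the backward-reply approach of
Novshek~\cite{Novshek} and Kukushkin~\cite{Kukushkin}. Todd~\cite{Todd} treats
linear prices and quadratic costs.

\subsection{Results and techniques}\label{sec:results}

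The table compares three proofs for the general case. Here $E$ is the number
of edges, $\epsilon$ is the accuracy, and $\mu_0$ is the initial
complementarity gap in~\cite{ABHMS}. Constants of the individual price and cost
functions are treated as fixed, as they are in~\cite{ABHMS}.

\begin{center}
\begin{tabular}{|p{2.6cm}|p{5.6cm}|c|}
\hline
\textbf{Technique} & \textbf{What convergence rests on} & \textbf{Iterations}\\
\hline
Interior point~\cite{ABHMS} & Scaled Lipschitz condition and the theorem
of~\cite{ZH} & $O(E^2\log(\mu_0/\epsilon))$\\
\hline
Projection & A bounded region and a Lipschitz constant $L$ on it, which grows
with market size & $O(L^2\log(E/\epsilon))$\\
\hline
This paper & Intermediate value theorem and one inequality &
$O(\log(E/\epsilon))$\\
\hline
\end{tabular}
\end{center}

\subsubsection{The general case}
For a vector $q\ge0$ of quantities, let $R(q)$ and $F(q)$ list the marginal
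revenues and the marginal profits along the edges, both with their signs
reversed. The following is the main result of Section~\ref{sec:general}.

\begin{theorem}\label{thm:main}
Let the prices $P_i$ be nonincreasing and continuously differentiable, and let
the costs $c_j$ be twice differentiable. Suppose that the following hold for
nonnegative quantities, where $\alpha_c,\alpha_r\ge0$ and
$\alpha=\alpha_c+\alpha_r>0$.
\begin{enumerate}
\item Costs are convex: $\nabla^2c_j\succeq\alpha_c I$.
\item Marginal revenue is monotone:
$(R(q)-R(q'))^T(q-q')\ge\alpha_r\|q-q'\|^2$.
\item Each $P_i'$ is Lipschitz, and each $\nabla c_j$ is $\beta$-Lipschitz,
with $\beta$ chosen so that $\beta\ge\alpha$.
\end{enumerate}
Then the game has exactly one pure equilibrium. For $0<\epsilon\le\frac12$, a
vector $q$ with
\begin{equation}\label{eq:goal}
q\ge0,\qquad F(q)\ge0,\qquad q^TF(q)\le\epsilon
\end{equation}
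can be found in $O\big(\frac{\beta}{\alpha}\log\frac{EU}{\epsilon}\big)$
iterations. An iteration evaluates each $\nabla c_j$ once, and uses
$O(E\log(EU))$ real arithmetic operations and evaluations of $P_i$ and $P_i'$.
Here $U\ge2$ is any common upper bound on $\beta$, $1/\alpha$, $|P_i(0)|$,
$|P_i'(0)|$, $\|\nabla c_j(0)\|_\infty$ and the Lipschitz constants of the
$P_i'$.
\end{theorem}

This gives the guarantee of Theorems 3 and 10 of~\cite{ABHMS} by a different
algorithm. Either of the first two conditions may be the strong one, and the
output is exactly feasible, as it is there. For fixed $U$, even the total
number of operations and evaluations is $O(E^2\log(1/\epsilon))$. We do not
need concave prices, a condition on $P_i''$, a bound on profitable quantities,
or a feasible starting point.

Theorem 3 of~\cite{ABHMS} also asserts uniqueness under Condition 1 alone. We
do not prove this, since Scenario 2 refutes it. The uniqueness argument
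in~\cite{ABHMS} itself uses monotone revenue, and Lemma~\ref{lem:cp} shows that
Conditions 1 and 2 suffice.

\subsubsection{Cournot oligopoly}
The same idea of solving for the total supply handles a single market with $n$
firms and integral quantities. In Section~\ref{sec:oligopoly} it replaces the
six lemmas and the appeal to Topkis' theorem that lead to Theorem 11
of~\cite{ABHMS}.

\begin{theorem}\label{thm:oligopoly}
Consider one market with integral quantities, a nonincreasing concave price and
convex costs. Suppose that each firm has a finite optimal quantity as a
monopolist. Then an equilibrium exists, and one can be found with
$O(n\log^2(Q+2))$ operations and evaluations, where $Q$ is the total quantity
of the equilibrium found.
\end{theorem}

\section{Notations}

We follow the notation of~\cite{ABHMS}. A bipartite graph with $E$ edges and no
isolated vertices has an edge $(i,j)$ whenever firm $j$ can sell in market $i$.
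The amount sold is $q_{ij}\ge0$, and these amounts form a vector
$q\in\mathbb{R}_+^E$. All sums run over edges of the graph. Market $i$ receives
the supply $D_i=D_i(q)=\sum_jq_{ij}$. The strategy of firm $j$ is the vector
$q_j=(q_{ij})_i$, and its profit is
\[
\pi_j(q)=\sum_iP_i(D_i)\,q_{ij}-c_j(q_j).
\]
At an \emph{equilibrium}, no firm can raise its profit by changing its own
strategy. The vectors $R(q)$, $S(q)$ and $F(q)=R(q)+S(q)$ have the entries
\[
r_{ij}=-P_i(D_i)-P_i'(D_i)\,q_{ij},\qquad
s_{ij}=\frac{\partial c_j}{\partial q_{ij}},\qquad
f_{ij}=-\frac{\partial\pi_j}{\partial q_{ij}}.
\]

Unmarked norms are Euclidean. We write $y\perp w$ if $y\ge0$, $w\ge0$ and
$y^Tw=0$. If $y\perp w$ and $y'\perp w'$, then
\begin{equation}\label{eq:sign}
(w-w')^T(y-y')=-w^Ty'-y^Tw'\le0.
\end{equation}

\section{Finding the equilibrium for general cost and price functions}
\label{sec:general}

Subsection~\ref{sec:cp} recalls the equilibrium conditions.
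Subsection~\ref{sec:contract} contains the whole argument for existence and
convergence. Subsection~\ref{sec:algorithm} replaces exact roots by bisection
and produces an output of the form~\eqref{eq:goal}.

\paragraph{Assumptions.}
The hypotheses of Theorem~\ref{thm:main} are in force in this section. Since
$S$ is the gradient of $\sum_jc_j$, Conditions 1 and 2 add up to
\begin{equation}\label{eq:mono}
(F(q)-F(q'))^T(q-q')\ge\alpha\|q-q'\|^2\qquad\text{for all }q,q'\ge0.
\end{equation}

\subsection{Complementarity}\label{sec:cp}

\begin{lemma}\label{lem:cp}
Under Conditions 1 and 2, a vector $q$ is an equilibrium if and only if
$q\perp F(q)$, and there is at most one such vector.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:mono} to vectors that differ only in the strategy of firm $j$.
It shows that $\pi_j$ is concave in $q_j$. So $q_j$ is a best response exactly
when each $f_{ij}(q)$ is nonnegative, and is zero if $q_{ij}>0$. Two
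equilibria coincide by~\eqref{eq:sign} and~\eqref{eq:mono}. \qed
\end{proof}

\subsection{One market at a time}\label{sec:contract}

Fix a vector $x\ge0$, and put $z=z(x)=\beta x-S(x)$. We pretend that the
marginal cost of selling $y_{ij}$ along edge $(i,j)$ is $\beta y_{ij}-z_{ij}$,
which is correct at $y=x$. The equilibrium condition then becomes
\begin{equation}\label{eq:model}
y\perp R(y)+\beta y-z.
\end{equation}
To solve it, we guess the supply $D\ge0$ of market $i$ and define
\begin{equation}\label{eq:reply}
y_{ij}(D)=\frac{\max\{0,\,P_i(D)+z_{ij}\}}{\beta-P_i'(D)},\qquad
h_i(D)=D-\sum_jy_{ij}(D).
\end{equation}

\begin{lemma}\label{lem:market}
Each $h_i$ has a root $D_i^*\ge0$. For any choice of roots, the vector $y$ with
entries $y_{ij}(D_i^*)$ solves~\eqref{eq:model} and has $D_i(y)=D_i^*$.
\end{lemma}

\begin{proof}
Since $P_i$ is nonincreasing, $y_{ij}(D)$ is continuous and lies between $0$
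and $|P_i(0)+z_{ij}|/\beta$. Hence $h_i(0)\le0$ and $h_i(D)\to\infty$ as
$D\to\infty$, so a root exists. The equation $h_i(D_i^*)=0$ says that
$D_i(y)=D_i^*$. With $t=P_i(D_i^*)+z_{ij}$, the $(i,j)$ entry of
$R(y)+\beta y-z$ is therefore $\max\{0,t\}-t$. This is nonnegative, and it is
zero when $y_{ij}>0$. \qed
\end{proof}

\begin{lemma}\label{lem:contract}
Problem~\eqref{eq:model} has a unique solution $T(x)$, and for all $x,x'\ge0$,
\[
\|T(x)-T(x')\|\le\frac{\beta-\alpha_c}{\beta+\alpha_r}\,\|x-x'\|
\le\Big(1-\frac{\alpha}{2\beta}\Big)\|x-x'\|.
\]
\end{lemma}

\begin{proof}
Let $y$ and $y'$ solve~\eqref{eq:model} for $x$ and $x'$. The Jacobian
$\beta I-\nabla S$ of $z$ is symmetric with eigenvalues in
$[0,\beta-\alpha_c]$, so $z$ is $(\beta-\alpha_c)$-Lipschitz.
By~\eqref{eq:sign} and Condition 2,
\[
(\beta+\alpha_r)\|y-y'\|^2\le(z(x)-z(x'))^T(y-y')
\le(\beta-\alpha_c)\,\|x-x'\|\,\|y-y'\|.
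\]
This gives the first inequality, and taking $x=x'$ gives uniqueness. The second
inequality holds because $\alpha_r\le\beta$. \qed
\end{proof}

For $y=x$, condition~\eqref{eq:model} reads $x\perp F(x)$. The fixed points of
$T$ are thus exactly the equilibria, and Banach's fixed-point theorem on
$\mathbb{R}_+^E$ gives the following.

\begin{corollary}\label{cor:exact}
The game has exactly one equilibrium $q^*$. For every $x\ge0$ and every integer
$t\ge0$,
\[
\|T^t(x)-q^*\|\le\Big(1-\frac{\alpha}{2\beta}\Big)^t\,\|x-q^*\|.
\]
\end{corollary}

\subsection{A polynomial-time algorithm}\label{sec:algorithm}

So far we have used no bound on the prices or their derivatives. Such bounds
only determine the working precision. They enter the running time through
logarithms, so crude ones suffice. Put $K=8E^2U^2$ and
$X=\{q\ge0:\sum_{i,j}q_{ij}\le K\}$. The next lemma is the product and quotient
rule, written out in Appendix~\ref{app:proof}.

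\begin{lemma}\label{lem:crude}
For $x\in X$, each function $y_{ij}$ is $K^5$-Lipschitz on $[0,K]$. The
functions $f_{ij}(q)$ and $q^TF(q)$ are $K^5$-Lipschitz on $X$.
\end{lemma}

\begin{algorithm}
\caption{Approximate the equilibrium by clearing the markets separately.}
\label{alg:network}
\begin{algorithmic}[1]
\Procedure{MARKET-BY-MARKET}{$P_i,c_j,\alpha,\beta,U,\tau$}
\State $x:=0$ and $\rho:=2EU^2$
\While{$\rho>\tau$}
  \State $z:=\beta x-S(x)$
     \Comment{This fixes $y_{ij}$ and $h_i$ in \eqref{eq:reply}}
  \ForAll{markets $i$}
    \State $I:=[\max\{0,D_i(x)-2E\rho\},\ D_i(x)+2E\rho]$
    \State Bisect $I$ by the sign of $h_i$, $\lceil7\log_2K\rceil$ times
    \State $x_{ij}:=y_{ij}(D)$ for all $j$, where $D$ is the final midpoint
  \EndFor
  \State $\rho:=(1-\frac{\alpha}{4\beta})\rho$
\EndWhile
\State \Return $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
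We have $\|q^*\|\le2EU^2$. For $0<\tau\le1$, Algorithm~\ref{alg:network}
returns $x\in X$ with $\|x-q^*\|\le\tau$ after
$O\big(\frac{\beta}{\alpha}\log\frac{EU}{\tau}\big)$ iterations.
\end{lemma}

\begin{proof}
By~\eqref{eq:mono} and $q^*\perp F(q^*)$, we have
$\alpha\|q^*\|^2\le-F(0)^Tq^*\le2EU\|q^*\|$, which gives the first claim. So
the invariant $\|x-q^*\|\le\rho$ holds at the start. We show that an iteration
preserves it.

The invariant gives $\sum_{i,j}x_{ij}\le K/2$, so $x\in X$ and
$I\subseteq[0,K]$. By Lemmas~\ref{lem:market} and~\ref{lem:contract}, the only
root of $h_i$ is $D_i(T(x))$. It lies in $I$, because
$\|T(x)-x\|\le\|T(x)-q^*\|+\|q^*-x\|\le2\rho$. Since $h_i(0)\le0$ and
$h_i\to\infty$, the function $h_i$ is negative to the left of its root and
positive to the right. Bisection therefore locates the root to within
$4E\rho K^{-7}$. By Lemma~\ref{lem:crude}, the distance from the new vector to
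$T(x)$ is at most
\[
E\cdot K^5\cdot4E\rho K^{-7}\le\frac{\rho}{4U^2}\le\frac{\alpha}{4\beta}\,\rho.
\]
Adding $\|T(x)-q^*\|\le(1-\frac{\alpha}{2\beta})\rho$ restores the invariant.
The number of iterations follows from the update of $\rho$. \qed
\end{proof}

A vector close to $q^*$ may violate $F\ge0$ slightly. A small subsidy on every
unit sold removes this defect.

\begin{proof}[of Theorem~\ref{thm:main}]
Existence and uniqueness are Corollary~\ref{cor:exact}. Increase $U$ by one,
put $\delta=\epsilon/K$, and add $\delta$ to every price. This subtracts
$\delta$ from every $f_{ij}$ and preserves all hypotheses. In terms of the
original $F$, the equilibrium $p$ of the new game satisfies
\[
f_{ij}(p)\ge\delta,\qquad p^TF(p)=\delta\sum_{i,j}p_{ij},\qquad
\sum_{i,j}p_{ij}\le K/4,
\]
by Lemmas~\ref{lem:cp} and~\ref{lem:alg}. Run Algorithm~\ref{alg:network} on
the new game with $\tau=\delta K^{-5}$, and let $q$ be its output. By
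Lemma~\ref{lem:crude}, $f_{ij}(q)\ge0$ and
$q^TF(q)\le\delta K/4+\delta\le\epsilon$. Lemma~\ref{lem:alg} bounds the number
of iterations. Each of them evaluates $S$ once and evaluates every $h_i$ at
$O(\log K)$ points, which takes $O(E\log(EU))$ operations in all. \qed
\end{proof}

If the constants are not known, one can try $U=\beta=1/\alpha=2,4,8,\dots$
until the output passes the test~\eqref{eq:goal}. When the true constants are
fixed, this changes the running time only by a constant factor.

\section{Algorithm for Cournot Oligopoly}\label{sec:oligopoly}

We now assume the hypotheses of Theorem~\ref{thm:oligopoly}. Suppose that firm
$j$ produces $k$ units and the total is $Q$. One more unit changes its profit
by
\[
g_j(k,Q)=P(Q+1)+k\big(P(Q+1)-P(Q)\big)-\big(c_j(k+1)-c_j(k)\big).
\]
We use this formula for all integers $k,Q\ge0$. It is nonincreasing in both
arguments, because $P$ is nonincreasing and concave and $c_j$ is convex. Let
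$a_j(Q)$ be the least $k\ge0$ with $g_j(k,Q)\le0$, or $\infty$ if there is
none. Then $a_j$ is nonincreasing. Call $Q$ \emph{high} if
$\sum_ja_j(Q)\le Q$. Every integer above a high one is also high.

\begin{algorithm}
\caption{Find an integral equilibrium of a single market.}
\label{alg:oligopoly}
\begin{algorithmic}[1]
\Procedure{LEAST-HIGH-TOTAL}{$P,c_j$}
\State Find the least high $Q\ge0$ by doubling and binary search
\State \textbf{if} $Q=0$ \textbf{then return} the zero vector
\State \Return integers $q_j$ with sum $Q$ and
       $a_j(Q)\le q_j\le\min\{a_j(Q-1),Q\}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:oligopoly}]
An optimal monopoly quantity $k_j$ has $g_j(k_j,k_j)\le0$. So $\sum_jk_j$ is
high, and the least high number $Q$ exists. If $Q>0$, then $Q-1$ is not high,
and hence
\[
\sum_ja_j(Q)\le Q\le\sum_j\min\{a_j(Q-1),Q\}.
\]
The ranges in Line 4 of Algorithm~\ref{alg:oligopoly} are nonempty, so the
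$q_j$ can be chosen greedily.

The output has $g_j(q_j,Q)\le0$, and it has $g_j(q_j-1,Q-1)>0$ whenever
$q_j>0$. By monotonicity, $g_j(q_j+t,Q+t)\le0$ for $t\ge0$, and
$g_j(q_j-t,Q-t)>0$ for $1\le t\le q_j$. No firm gains by adding or removing any
number of units, so the output is an equilibrium.

To test whether $Q'$ is high, we only need the values $\min\{a_j(Q'),Q'+1\}$,
and each is found by a binary search. The algorithm tests $O(\log(Q+2))$
numbers $Q'\le2Q+1$, at a cost of $O(n\log(Q+2))$ each. The values for $Q'=Q$
and $Q'=Q-1$ are the bounds used in Line 4. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABHMS} M.~Abolhassani, M.~Bateni, M.~Hajiaghayi, H.~Mahini, and
A.~Sawant. Network Cournot competition. In \emph{WINE}, pages 15--29, 2014.
Theorem numbers refer to arXiv:1405.1794.

\bibitem{AFSZ} I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H. Zhang.
A polynomial-time algorithm for variational inequalities under the Minty
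condition. Preprint, 2025.

\bibitem{BEI} K.~Bimpikis, S.~Ehsani, and R.~\.{I}lk{\i}l{\i}\c{c}. Cournot
competition in networked markets. \emph{Management Science}, 65, 2019.

\bibitem{CR} G.~H.-G. Chen and R.~T. Rockafellar. Convergence rates in
forward--backward splitting. \emph{SIAM Journal on Optimization}, 7, 1997.

\bibitem{FP} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational
Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{Gordon} G.~J. Gordon. Galerkin methods for complementarity problems
and variational inequalities. arXiv:1306.4753, 2013.

\bibitem{HM} M.~Hajiaghayi and M.~Mahdavi. Sharp complexity thresholds for
network Cournot competition. arXiv:2611.24931, 2026.

\bibitem{Kukushkin} N.~S. Kukushkin. A fixed-point theorem for decreasing
mappings. \emph{Economics Letters}, 46, 1994.

\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of
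two nonlinear operators. \emph{SIAM Journal on Numerical Analysis}, 16, 1979.

\bibitem{Novshek} W.~Novshek. On the existence of Cournot equilibrium.
\emph{Review of Economic Studies}, 52, 1985.

\bibitem{Passty} G.~B. Passty. Ergodic convergence to a zero of the sum of
monotone operators in Hilbert space. \emph{Journal of Mathematical Analysis and
Applications}, 72, 1979.

\bibitem{Selten} R.~Selten. \emph{Preispolitik der Mehrproduktenunternehmung in
der statischen Theorie}. Springer, 1970.

\bibitem{GERAD} \emph{Spatial Oligopolistic Equilibria}. Les Cahiers du GERAD,
report G-92-25, June 1992.

\bibitem{SY} F.~Szidarovszky and S.~Yakowitz. A new proof of the existence and
uniqueness of the Cournot equilibrium. \emph{International Economic Review},
18, 1977.

\bibitem{Todd} M.~J. Todd. Computation, multiplicity, and comparative statics
of Cournot equilibria in integers. \emph{Mathematics of Operations Research},
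41:1125--1134, 2016.

\bibitem{ZH} Y.~B. Zhao and J.~Y. Han. Two interior-point methods for nonlinear
$P_*(\tau)$-complementarity problems. \emph{Journal of Optimization Theory and
Applications}, 102, 1999.

\end{thebibliography}

\appendix

\section{Example}\label{app:example}

\begin{description}
\item[Scenario 1] Here $\alpha_c=0$ and $\alpha_r=\beta=2$, so $T$ contracts by
the factor $\frac12$. Formula~\eqref{eq:reply} becomes
$y_{ij}(D)=\max\{0,1-2D+z_{ij}\}/4$. For $x=0$ we have $z=0$, the roots are
$\frac16$ and $\frac14$, and $T(0)=(\frac16,\frac18,\frac18)$. In the next step
$z=(\frac1{24},-\frac1{24},\frac18)$, the roots are $\frac{25}{144}$ and
$\frac{25}{96}$, and $T^2(0)=(\frac{25}{144},\frac7{64},\frac{29}{192})$.

\item[Scenario 2] Let $-P'$ be a smooth nondecreasing function that equals $1$
on $[0,9]$, equals $10$ on $[10,\infty)$, and has integral $2$ over $[9,10]$.
Such a function exists because $1<2<10$. Together with $P(9)=1962$, it defines
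the required price. Since $P$ is decreasing and concave, each profit is concave
in the firm's own strategy, so the first-order conditions suffice. If both
firms play $(u,v)$, each market receives $D=u+v$. The marginal revenues and the
marginal costs, away and at home, are
\begin{gather*}
\big(P(D)+uP'(D),\ P(D)+vP'(D)\big),\\
\big(u+24(u+3v)+1314,\ v+72(u+3v)\big).
\end{gather*}
At $(0,9)$ both pairs equal $(1962,1953)$. At $(2,8)$ both equal $(1940,1880)$.
\end{description}

\section{Missing proof}\label{app:proof}

\begin{proof}[of Lemma~\ref{lem:crude}]
We use $K=8E^2U^2\ge32$ throughout. On $[0,K]$ we have $|P_i'|\le U+UK\le K^2$,
and hence $|P_i|\le U+K^3$. The functions $s_{ij}$ and $z_{ij}$ are
$U$-Lipschitz and have absolute value at most $U$ at zero, so they are bounded
by $K^2$ on $X$.

The numerator of $y_{ij}$ is thus $K^2$-Lipschitz and at most $2K^3$. Its
denominator is $U$-Lipschitz and at least $\beta\ge\alpha\ge1/U$. So the
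Lipschitz constant of $y_{ij}$ is at most $UK^2+2U^3K^3\le K^5$.

On $X$, the function $f_{ij}=-P_i(D_i)-P_i'(D_i)q_{ij}+s_{ij}$ has absolute
value at most $3K^3$. Since $D_i$ is $E$-Lipschitz, the Lipschitz constant of
$f_{ij}$ is at most $EK^2+(EUK+K^2)+U\le K^3$. That of $q^TF(q)$ is therefore
at most $3EK^3+K\cdot K^3\le K^5$. \qed
\end{proof}

\end{document}
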